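\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\dfb}{\stackrel{\Delta}{=}}
\DeclareMathOperator{\coe}{coe}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Consensus Seminorms of Small Semidefinite Size\\ Can Miss Fast Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The worst-case rate of a switched consensus process can be certified to any accuracy by some seminorm, but a useful seminorm must also be easy to compute. This paper shows that for seminorms described by linear matrix inequalities the two requirements can conflict. For an absolute constant $c>0$ and infinitely many $n$, six connected undirected graphs on $n$ vertices are constructed on which equal-neighbor averaging halves the disagreement every $n$ steps under arbitrary switching. Yet every submultiplicative consensus seminorm whose unit ball has a semidefinite representation of size at most $2^{n^c}$ is at least $1-2^{-n^c}$ on one of the six update matrices. The same holds for the contraction factors of vector seminorms of that size. The proof uses the rank bound of Lee, Raghavendra and Steurer and needs no complexity assumption. It is also shown that, for six given connected undirected graphs, distinguishing such fast convergence from a worst-case rate of at least $1-2^{-n^c}$ is NP-hard.
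\end{abstract}

\section{INTRODUCTION}

In the most familiar consensus process, each agent repeatedly replaces its value by the average of its own value and those of its current neighbors~\cite{JLM}. The update matrices are called flocking matrices. If the neighbor graphs are undirected and connected, then consensus is always reached, and what remains to be determined is the rate. A fixed graph gives a convergence time polynomial in the number of agents~\cite{LO}, whereas switching can make it exponential~\cite{OT13}. General bounds such as those in~\cite{CMA} must cover the slow case. One would therefore like a method which recognizes when a given set of graphs is fast.

The standard method is to find a seminorm in which every update is a contraction~\cite{Liu,DeP,OLMA}. Ofir, Liu, Morse and Anderson~\cite{OLMA} develop this method with emphasis on seminorms that are easy to evaluate. They show that no submultiplicative consensus seminorm contracts a class larger than the scrambling matrices, and they ask which ``seminorm-like'' functions might bound the rate. Reference~\cite{OM} also rules out a single seminorm for all matrices with positive diagonal and a rooted graph. These obstructions concern noncompact classes. For a finite set of matrices, a seminorm giving nearly the true rate always exists~\cite{RS}. The goal of this paper is to decide whether a tractable seminorm always gives even roughly the true rate.

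Several negative results are known for particular families of functions. Flocking matrices need not have a common quadratic Lyapunov function~\cite{OT08}. For general switched systems of fixed dimension, the degree or the number of pieces of a Lyapunov function may have to grow without bound as the stability margin vanishes~\cite{MBC,AJ}. Approximating the joint spectral radius of general matrices is NP-hard~\cite{TB}, as is deciding consensus for stochastic matrices whose diagonal entries may vanish~\cite{BO}. These results leave open the possibility that every fast set of flocking matrices has a good seminorm described by a small semidefinite program with auxiliary variables. To our knowledge, no unconditional superpolynomial lower bound on the size of such descriptions was known.

We begin by defining the size of a seminorm and stating the main result. There are sets of six connected undirected graphs on $n$ vertices for which $n$ steps always halve the disagreement, while no seminorm of size at most $2^{n^c}$ certifies a rate better than $1-2^{-n^c}$. Next, we show how flocking matrices can simulate a probabilistic automaton in a way that no switching sequence can exploit. We then choose an automaton whose fast convergence rests on the fact that an odd number of signs cannot sum to zero. By the work of Grigoriev~\cite{Gri} and of Lee, Raghavendra and Steurer~\cite{LRS}, small semidefinite programs cannot express this fact. Finally, the same simulation gives an NP-hardness result. Unless $\mathrm{NP}=\mathrm{coNP}$, this extends the limitation to every kind of short, efficiently checkable certificate.

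\section{Consensus seminorms and their size}

The \emph{flocking matrix} of an undirected graph is the stochastic matrix whose $i$th row is uniform on the set consisting of $i$ and its neighbors. The coefficient of ergodicity of a stochastic matrix $M$ is $\coe(M)=\frac12\max_{i,j}\sum_k|m_{ik}-m_{jk}|$. It is the largest factor by which $M$ can multiply the disagreement $\max_i x_i-\min_i x_i$.

A \emph{vector consensus seminorm} is a seminorm $\nu$ on $\R^n$ whose kernel is the span of the all-ones vector $\one$. The \emph{contraction factor} of a stochastic matrix $M$ is $\nu(M)\dfb\max\{\nu(Mx):\nu(x)\le1\}$. Following~\cite{OLMA}, a \emph{submultiplicative consensus seminorm} is a seminorm $|\cdot|$ on the $n\times n$ matrices with equal row sums which vanishes exactly on matrices with identical rows and satisfies $|M_2M_1|\le|M_2||M_1|$.

A convex set has \emph{size} at most $r$ if it can be written as
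\begin{equation*}
\{x:\ A(x,y)\succeq0\text{ for some }y\},
\end{equation*}
where $A$ is an affine map into the symmetric $r\times r$ matrices. Neither the number of auxiliary variables nor the real coefficients are restricted. The size of a seminorm is the size of its unit ball.

The coefficient of ergodicity and the metric consensus seminorms of~\cite{Liu,OLMA} with $p=1,2,\infty$ have size $O(n^3)$. Among vector seminorms, a polyhedral one with $r$ facets has size at most $r$, and a maximum of $r$ quadratic ones has size at most $r(n+1)$. One defined by an sos-convex form of degree $2d$ has size $n^{O(d)}$~\cite{HN}.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that, for infinitely many $n$, there are six connected undirected graphs on $n$ vertices whose flocking matrices have the following properties.
\begin{enumerate}
\item[(i)] Every product $P$ of $n$ of these matrices satisfies $\coe(P)\le\frac12$.
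\item[(ii)] For every vector consensus seminorm $\nu$ of size at most $2^{n^c}$ and every integer $1\le t\le n^c$, some product $P$ of $t$ of these matrices satisfies
\begin{equation*}
\nu(P)\ge1-2^{-n^c}.
\end{equation*}
The same is true of $|P|$ for every submultiplicative consensus seminorm of size at most $2^{n^c}$.
\end{enumerate}
\end{theorem}

Note that the seminorm may be chosen with full knowledge of the six graphs. Note also that size is the only obstruction. If $\lambda>0$ and $\nu(P)\le\lambda^t$ for all products of length $t$, then each of the six matrices has contraction factor at most $\lambda$ in
\begin{equation}\label{eq:look}
\hat\nu(x)=\max_{0\le j<t}\ \max_{P\text{ of length }j}\lambda^{-j}\nu(Px),
\end{equation}
and the size of $\hat\nu$ is at most $6^t$ times that of $\nu$. By (i), therefore, a polyhedral seminorm of size $2^{O(n)}$ certifies the rate $2^{-1/n}$.

\subsection{Positive semidefinite rank}

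The \emph{psd rank} of a nonnegative matrix is the least $r$ for which its entries can be written as $\tr(B_iC_j)$ with positive semidefinite $r\times r$ matrices $B_i,C_j$. Its relation to size is the following standard form of the factorization theorem~\cite{Yan,GPT}.

\begin{lemma}\label{lem:factor}
Let $\mathcal A$ have size at most $r$, let $\alpha^j\in\mathcal A$, and let $\Lambda_i$ be affine functions which are nonnegative on $\mathcal A$. Then the matrix $[\Lambda_i(\alpha^j)]$ has psd rank at most $r+1$.
\end{lemma}
\begin{proof}
Restrict $A$ to the affine hull of $\{(\alpha,y):A(\alpha,y)\succeq0\}$. The kernel of $A$ at a relative interior point of this set is contained in its kernel at every point of the hull. After removing this common kernel, the inequality is strictly feasible. Semidefinite duality then gives $\Lambda_i=\tr(B_iA)+c_i$ on the hull, with $B_i\succeq0$ and $c_i\ge0$. The required factors are $\diag(B_i,c_i)$ and $\diag(A(\alpha^j,y^j),1)$, where $y^j$ is feasible for $\alpha^j$.
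\end{proof}

The one deep result we use is the following. A \emph{pseudo-density of degree $d$} is a function $\Gamma$ on $\{\pm1\}^m$ with $\E\Gamma=1$ and $\E\Gamma p^2\ge0$ for every polynomial $p$ of degree at most $d/2$, where $\E$ is the uniform average.

\begin{proposition}[{\cite[Theorems 3.8 and 5.3]{LRS}}]\label{prop:LRS}
(a) Let $f:\{\pm1\}^m\to[0,1]$, let $\epsilon\in(0,1]$, and suppose that $\E\Gamma f<-\epsilon$ for a pseudo-density $\Gamma$ of degree $d$. For $k\ge2m$, the matrix $[f(x_I)]$, indexed by the $m$-element sets $I\subset\{1,\dots,k\}$ and by $x\in\{\pm1\}^k$, has psd rank at least
\begin{equation*}
\left(\frac{c_0\epsilon k}{dm^2\|\Gamma\|_\infty\log k}\right)^{d/4}
\left(\frac{\epsilon}{\|\Gamma\|_\infty}\right)^{3/2}\sqrt{\E f},
\end{equation*}
where $c_0>0$ is an absolute constant.

(b) For odd $m\ge3$ there is a pseudo-density $\Gamma$ of degree $m$ with $\|\Gamma\|_\infty\le m^{3/2}$ and $\E\,\Gamma(x)(\sum_i x_i)^2=0$.
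\end{proposition}

Taking $f(x)=((\sum_i x_i)^2-\frac14)/m^2$ and $\epsilon=1/(5m^2)$ gives the next statement.

\begin{corollary}\label{cor:rank}
For all large odd $m$ and $m^7\le k\le2m^7$, the matrix with entries $(\sum_{i\in I}x_i)^2-\frac14$ has psd rank at least~$2^m$.
\end{corollary}

\section{Flocking matrices that simulate an automaton}\label{sec:construction}

Throughout, $\kappa$ is an even integer larger than a suitable absolute constant.

\subsection{Tests and the automaton}

A \emph{test} consists of a set $Z$ of memory states, a nonempty subset $\Omega\subset Z$ of \emph{tickets}, $b$ update maps $Z\times\{\pm1\}\to Z$, and an output map $Z\to\{\pm1\}$, where $|Z|,b\le\kappa$. Starting from a ticket, the test reads a \emph{block} $s\in\{\pm1\}^b$, using the $j$th update map for the $j$th bit, and outputs $\xi\in\{\pm1\}$. Let $\mu(s)$ be the mean output for a uniformly distributed ticket. We call the test \emph{losing} if $\mu(s)\le-1/\kappa$ for every $s$. Given a test, define
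\begin{gather*}
T=\kappa^{11},\qquad R=|\Omega|T^4,\qquad L=(\kappa+3)T,\\
\Delta=30\kappa^2R,\qquad \tau=\kappa^{15}R^3L.
\end{gather*}

We now describe an automaton which reads \emph{letters} in $\mathbb Z_3$ and runs the test repeatedly. A \emph{control state} is a triple $(a,j,\zeta)$. Here $a$ is the last letter read, $j\in\{0,\dots,b-1\}$ counts the bits read in the current block, and $\zeta$ is the memory, which is blank if $j=0$. A \emph{site} is a control state together with a \emph{level} in $\{1,\dots,L\}$. There is one further state $o$, the \emph{hub}, of level $0$.

Let $v$ be a site with control state $(a,j,\zeta)$. For a letter $a'$ and a \emph{coin} $\rho\in\{1,\dots,R\}$, the next state $f(v,a',\rho)$ is defined as follows.
\begin{itemize}
\item If $a'=a$, the control state is unchanged. The level drops by one if $\rho=1$ and is otherwise unchanged.
\item If $a'=a\pm1$, the last letter becomes $a'$ and the test reads the bit $\pm1$. If $j=0$, the memory is first set to the ticket numbered $\rho$ modulo $|\Omega|$. If the bit completes the block, then $j$ and the memory are reset, and the level $\ell$ becomes $\min\{L,\ell+\xi\}$.
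\end{itemize}
In either case the next state is $o$ if the new level is $0$.

\begin{lemma}\label{lem:auto}
Suppose the test is losing. From any site, on any fixed word of $K\dfb10\kappa R^2L$ letters and with independent uniform coins, the automaton reaches $o$ with probability at least $\frac12$.
\end{lemma}
\begin{proof}
Each repeated letter, and each block read in full, proposes a change of level in $\{-1,0,1\}$ with mean at most $-1/R$. These proposals depend on distinct coins, so they are independent. Their number $J$ is determined by the word and the initial site, and $J\ge K/\kappa-2\ge8R^2L$. A block already under way at the start adds at most one to the level. Hence, if $o$ is not reached, the proposals sum to at least $-L$, which exceeds their mean by at least $J/(2R)$. By Chebyshev's inequality this has probability at most $4R^2/J\le\frac12$.
\end{proof}

\subsection{The six graphs}

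There is one graph $\mathbb G_{a,\phi}$ for each letter $a$ and each \emph{phase} $\phi\in\{0,1\}$. Transitions of the automaton are realized by subgraphs along which a random walk drifts when the phase alternates. The fact that changing undirected graphs can produce a drift underlies the slow examples of~\cite{AKL,OT13,SZ}. Here the drift must also be controlled under all other switching sequences.

A \emph{tube} has vertices $(h,0)$ and $(h,1)$, which form \emph{cell} $h$, for $1\le h\le\kappa$. It also has a \emph{target}, which is a site or the hub. In phase $\phi$, both vertices of cell $h<\kappa$ are joined to $(h+1,\phi)$, and both vertices of cell $\kappa$ are joined to the target. In this phase the vertices $(h,\phi)$ are called \emph{active} and the others \emph{passive}, and $(1,\phi)$ is called the \emph{mouth}.

For each site $v$, letter $a$ and coin $\rho$, take a tube with \emph{source} $v$, letter $a$, coin $\rho$ and target $f(v,a,\rho)$. There are at most $3\kappa^2$ control states and a transition changes the level by at most one, so each site is the target of at most $27\kappa^2R$ of these tubes. Add further tubes, called \emph{drains}, until each site is the target of exactly $\Delta$ tubes. Every site receives at least one drain. In $\mathbb G_{a,\phi}$, the mouth of each tube with letter $a$ is joined to its source, and the mouth of each drain is joined to $o$. The other mouths get no additional edge.

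The sites and tube vertices form the \emph{wing} $\mathcal W$. The full graph consists of two identical copies of the wing, both attached to the same hub $o$, and a clique on $N=100|\mathcal W|\tau$ vertices, one of which is $o$. Thus $n=N+2|\mathcal W|$ is bounded by a fixed power of $\kappa$. In each phase a tube forms a tree with its target, and every site is linked to $o$ by a drain. All six graphs are therefore connected.

Let $F_{a,\phi}$ be the flocking matrix of $\mathbb G_{a,\phi}$, and let $Q_{a,\phi}$ be its principal submatrix on one wing. For $u\in\R^{\mathcal W}$, write $\tilde u\in\R^n$ for the vector equal to $u$ on the first wing, $-u$ on the second, and zero on the clique. The two wings cancel at $o$, so
\begin{equation}\label{eq:odd}
F_{a,\phi}\,\tilde u=\widetilde{Q_{a,\phi}u}.
\end{equation}

\section{Convergence under arbitrary switching}\label{sec:fast}

The rows of a product of flocking matrices are the distributions of a random walk which uses the factors from left to right. In this section the sequence of graphs is fixed but arbitrary. We first show that no sequence can reverse the drift in a tube.

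\begin{lemma}\label{lem:tube}
Start the walk at any time at any vertex of a tube. With probability at least $1/(128\kappa)$, it first leaves the tube from cell $\kappa$, and does so within $21\kappa^3$ steps.
\end{lemma}
\begin{proof}
Let $g=h$ at an active vertex of cell $h$, and $g=h+1$ at a passive one, where activity refers to the graph about to be used. In cells $2,\dots,\kappa-1$ the equally likely increments of $g$ are as follows.
\begin{center}
\begin{tabular}{l|cc}
 & next phase equal & next phase different\\ \hline
active & $0,\ 1,\ -1,\ 0$ & $1,\ 2,\ 0,\ -1$\\
passive & $0,\ 0$ & $-1,\ 1$
\end{tabular}
\end{center}
So $g$ is a submartingale until cell $1$ or cell $\kappa$ is reached. Let $\chi$ be the indicator of being active. The table shows that $g^2+\chi/4$ increases in expectation by at least $\frac18$ per step. In the lower left case this is because the walk becomes active with probability $\frac12$. The expected time to reach cell $1$ or cell $\kappa$ is therefore at most $10\kappa^2$.

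If the walk starts in a cell $h\ge3$, then $g\ge3$, whereas $g\le2$ in cell $1$ and $g\le\kappa+1$ in cell $\kappa$. By optional stopping, cell $\kappa$ is reached first with probability at least $1/\kappa$. By Markov's inequality it is reached first, and within $20\kappa^3$ steps, with probability at least $1/(2\kappa)$. Finally, every step toward the target has probability at least $\frac14$. At most two such steps are needed to reach cell $3$, and one to leave cell $\kappa$.
\end{proof}

Between visits to sites, and before hitting $o$, the walk makes \emph{excursions}, each confined to one tube. An excursion which enters at the mouth and leaves from cell $\kappa$ is a \emph{crossing}. A \emph{backflow} occurs when an excursion which entered at cell $\kappa$ reaches cell $1$. From a site, the walk enters a mouth with probability $R/(1+2\Delta+R)\ge1/(62\kappa^2)$. Using Lemma~\ref{lem:tube} twice gives the following.

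\begin{corollary}\label{cor:cross}
From any vertex of a wing, with probability at least $\kappa^{-5}$, the walk either hits $o$ or begins and completes a crossing within $\kappa^4$ steps.
\end{corollary}

Next we separate the timing of the walk from its coins. Start the walk at a site. At each time, record whether the walk is at a site. If it is not, record only its coordinates in the tube, the end at which it entered, and, if that end was the mouth, the letter of the tube. Call this record the \emph{outline}, and stop it at the first backflow.

All sites have the same numbers of neighbors of each kind, and tubes differ only in the attachment of their mouths. Hence the outline is a Markov chain whose transition probabilities depend only on the sequence of graphs. We let this chain continue after a crossing to $o$, as though $o$ were a site. Up to its first backflow or visit to $o$, the walk can be generated in two stages: first generate the outline, and then choose for each excursion one of the $R$ or $\Delta$ available tubes, uniformly and independently. In particular, \emph{given the outline, the letters of the crossings are fixed and their coins are independent and uniform.} Before a backflow, only crossings change the current site, and they do so according to $f$.

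\begin{proposition}\label{prop:fast}
If the test is losing, then every product $P$ of $n$ of the six flocking matrices satisfies $\coe(P)\le\frac12$.
\end{proposition}
\begin{proof}
Start the walk at a site. The argument for Corollary~\ref{cor:cross} shows that from any state the outline produces a crossing or a backflow within $\kappa^4$ steps with probability at least $\kappa^{-5}$. So with probability at least $\frac12$ it produces $K$ crossings or a backflow within $2\kappa^9K$ steps. Condition on such an outline.

If the $K$ crossings come first, then $o$ is hit with probability at least $\frac12$ by Lemma~\ref{lem:auto}. If the backflow comes first, then either $o$ has already been hit, or the tube in which the backflow occurs is a drain with probability at least $1/\Delta$. From cell $1$ of a drain, $o$ is hit within three steps with probability at least $\frac1{24}$. Indeed, from the active vertex the walk steps to $o$ with probability $\frac13$. From the passive vertex it can reach the mouth by waiting one step if the phase changes next, and by going to cell $2$ and back otherwise.

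Combine this with Lemma~\ref{lem:tube}. From any vertex of a wing and at any time, $o$ is hit within $3\kappa^9K$ steps with probability at least
\begin{equation*}
\frac1{128\kappa}\cdot\frac12\cdot\frac1{24\Delta}\ge\frac1{\kappa^4R}.
\end{equation*}
Since $\tau\ge3\kappa^4R\cdot3\kappa^9K$, the hub is hit within $\tau$ steps with probability at least $1-e^{-3}>0.95$.

A walk in the clique leaves it with probability at most $2|\mathcal W|/N=0.02/\tau$ per step. So from every initial vertex the walk is in the clique at time $\tau$ with probability at least $0.93$. It follows that in any product of $\tau+1$ matrices, all entries of the $N$ clique columns are at least $0.93/n$. The coefficient of ergodicity of this product is at most $1-0.93N/n\le\frac12$. Finally, $n\ge\tau+1$, and further stochastic factors cannot increase the coefficient.
\end{proof}

\section{Behavior under alternating phases}

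This section shows that suitable products make the automaton read any chosen string. A \emph{dwell} on the letter $a$ consists of $\kappa^{10}$ steps using $\mathbb G_{a,0},\mathbb G_{a,1},\mathbb G_{a,0},\dots$ in turn. Call a nonempty string $s$ of at most $\kappa$ signs \emph{balanced} if its sum is divisible by three. The sum of any string can be made divisible by three by appending two signs. For balanced $s$, consider successive dwells on the letters $s_1$, $s_1+s_2,\dots$, the last of which is $0$. They take at most $T$ steps. Let $Q_s$ be the corresponding left-to-right product of the matrices $Q_{a,\phi}$. Then $(Q_su)(y)$ is the expected final value of $u$ for the walk started at $y$, counting zero if the walk hits $o$.

Assign to each tube vertex $y$ the level $\ell(y)$ of its target, and also the control state of its target if this is a site. A wing vertex is \emph{$a$-settled} if it is a site, or lies in a tube with letter $a$, or lies in a cell $h>\kappa/2$ of any tube. For a control state $q$ with last letter $0$, let $\mathcal Y_q$ be the set of $0$-settled vertices with control state $q$. Define
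\begin{equation*}
\beta=1/T,\qquad \eta=e^{-\kappa/10},\qquad w(\ell)=e^{-\beta(\ell-3T)}.
\end{equation*}

\begin{lemma}\label{lem:run}
Let $q$ be a control state with last letter $0$, and let $s$ be a balanced string which does not run past the end of the current block. Let $q'$ and $\xi$ be the control state and output obtained by reading $s$ from $q$, with a uniform ticket if one is needed, and with $\xi=0$ if the block is not completed. Let $y\in\mathcal Y_q$ have level $\ell\ge2T$. Suppose that $u\in\R^{\mathcal W}$ is nonnegative and that
\begin{equation*}
u(y')\ge1-\epsilon-\alpha_{q'}w(\ell(y'))
\end{equation*}
for every possible $q'$ and every $y'\in\mathcal Y_{q'}$ with $\ell(y')\ge\ell-T$, where $\epsilon\ge0$ and $0\le\alpha_{q'}\le3$. Then
\begin{equation}\label{eq:run}
(Q_su)(y)\ge1-\epsilon-2\eta-w(\ell)\big(\E[\alpha_{q'}e^{-\beta\xi}]+\beta^2\big).
\end{equation}
\end{lemma}
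\begin{proof}
In a given tube, let $\Psi=(3/4)^h$ at the active vertex of cell $h$, let $\Psi=\frac56(3/4)^h$ at the passive vertex, and let $\Psi=0$ at the target. When the phase alternates, one step from a cell $h\ge2$ multiplies $\Psi$ in expectation by at most
\begin{equation*}
\tfrac14\left[\tfrac56\left(1+\tfrac34+\tfrac43\right)+\tfrac43\right]=\tfrac{281}{288}
\quad\text{or}\quad
\tfrac12\left(\tfrac65+\tfrac34\right)=\tfrac{39}{40},
\end{equation*}
according as the vertex is active or passive. Thus $\Psi$ is a supermartingale until the walk reaches cell $1$ or the target.

Consider a dwell on $a'$ which starts at an $a$-settled vertex, where $a\ne a'$. Say that it \emph{fails} if any of the following happens.
\begin{enumerate}
\item The walk starts in a cell $h>\kappa/2$ and reaches cell $1$ before the target.
\item An excursion enters at cell $\kappa$ and reaches cell $\kappa/2$.
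\item The walk neither hits $o$ nor begins and completes a crossing.
\end{enumerate}
By optional stopping for $\Psi$, the first two events have total probability at most $2(1+\kappa^{10})(3/4)^{\kappa/2}$. By Corollary~\ref{cor:cross}, the third has probability at most $(1-\kappa^{-5})^{\kappa^6}\le e^{-\kappa}$.

Suppose there is no failure. Then the walk never reaches cell $1$ of a drain, so its level changes by at most one per step. Over all the dwells the level stays at least $\ell-T\ge T$, and $o$ is not hit. If a dwell starts in a tube, then the first site visited is the target of that tube: either the tube has letter $a$ and its mouth is detached, or the first event would otherwise occur. The walk then completes at least one crossing and ends at an $a'$-settled vertex. The control state and level of this vertex result from reading $a'$ one or more times, where an unfinished excursion from a mouth counts as a reading. Only the first reading changes the control state.

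This argument applies to each dwell in turn. The event $B$ that some dwell fails therefore has probability at most $\eta$. If a ticket is needed, it is determined by the coin of the first crossing, which is uniform given the outline. If the first dwell has no crossing before a backflow or a visit to $o$, draw the ticket independently. Then $q'$ and $\xi$ have the stated distribution, and outside $B$ the walk ends in $\mathcal Y_{q'}$ at a level $\ell'\ge\ell-T$.

Let $B'$ be the event that the walk enters the mouth of a tube with coin $1$ from its source. Its probability is at most $T/R\le\beta^3$. Outside $B\cup B'$, repeated letters do not change the level, so $\ell'=\min\{L,\ell+\xi\}$ and
\begin{equation*}
w(\ell')\le w(\ell)e^{-\beta\xi}+w(L)=w(\ell)e^{-\beta\xi}+e^{-\kappa}.
\end{equation*}
On $B'\setminus B$ we still have $w(\ell')\le e\,w(\ell)$. Since $u\ge0$, the event $B$ may be discarded, which gives
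\begin{align*}
(Q_su)(y)\ge{}&1-\epsilon-\eta-3e^{-\kappa}\\
&-w(\ell)\big(\E[\alpha_{q'}e^{-\beta\xi}]+3e\beta^3\big).
\end{align*}
This implies~\eqref{eq:run}.
\end{proof}

Let $q_0$ be the control state with last letter $0$ and $j=0$. Define $z\in\R^{\mathcal W}$ by $z(y)=\max\{0,1-w(\ell(y))\}$ on $\mathcal Y_{q_0}$ and $z(y)=0$ elsewhere. Then $z$ is nonnegative and nonzero, and
\begin{equation}\label{eq:support}
z(y)>0\ \Longrightarrow\ \ell(y)>3T\ \text{ and }\ z(y)\ge\frac1{2T}.
\end{equation}

\section{Limitations of small consensus seminorms}

We now choose the test. Let $m$ be a large odd integer, let $k=2^d$ satisfy $m^7\le k<2m^7$, and put $\kappa=2m^{20}$ and $\gamma=1/(2m^2+1)$. A block has two parts. The first encodes a list $I=(i_1,\dots,i_m)$ of indices in $\{1,\dots,k\}$ by $md$ bits. The second is a vector $x\in\{\pm1\}^k$. Each part ends with two additional bits, which the test ignores.

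There are two tickets for each ordered pair $(p,p')\in\{1,\dots,m\}^2$, and one extra ticket $*$. With a ticket for $(p,p')$, the test extracts $(i,j)=(i_p,i_{p'})$ from the first part and then forgets everything else. It reads the second part and outputs $-x_ix_j$. With the ticket $*$ it outputs $1$. Both $|Z|$ and $b$ are $O(m^{16})$, hence at most $\kappa$. The mean output is
\begin{equation}\label{eq:mu}
\mu(I,x)=\gamma\Big(1-2\Big(\sum_{p=1}^m x_{i_p}\Big)^2\Big).
\end{equation}
Because $m$ is odd, the sum is never zero. So $\mu\le-\gamma$, and the test is losing.

If the sum could vanish, the level would drift away from the hub and convergence would be very slow. The next proof shows that a seminorm with a good contraction factor must exclude this possibility through the shape of its unit ball.

\begin{proposition}\label{prop:small}
For this test and all large odd $m$, every vector consensus seminorm $\nu$ of size at most $2^{m-1}$ satisfies $\max_{a,\phi}\nu(F_{a,\phi})\ge1-8T\eta$.
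\end{proposition}
\begin{proof}
Suppose instead that this maximum is $\lambda<1-8T\eta$. The function $\|u\|\dfb\nu(\tilde u)$ is a norm on $\R^{\mathcal W}$ of size at most $2^{m-1}$. By~\eqref{eq:odd}, $\|Q_su\|\le\lambda\|u\|$ for every balanced $s$. Among the vectors which dominate $z$ entrywise, choose one, $z^*$, of least norm. It is nonzero, so $\nu$ may be rescaled to make $\|z^*\|=1$. Thus for all $\theta>0$,
\begin{equation}\label{eq:least}
u\ge\theta z\ \Longrightarrow\ \|u\|\ge\theta.
\end{equation}

Choose the additional bits so that both parts of a block are balanced, and write $Q_I$ and $Q_x$ for the corresponding products. Between the two parts the memory is an element $\zeta$ of $\mathcal E=\{1,\dots,k\}^2\cup\{*\}$. Let $q_\zeta$ be the corresponding control state, with last letter $0$. Let $\pi_I$ be the distribution of $\zeta$ after reading $I$, and let $\xi_\zeta(x)$ be the output obtained by reading $x$ from $q_\zeta$.

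Let $\mathcal A$ be the set of $\alpha\in[0,3]^{\mathcal E}$ for which there is a vector $u\ge0$ with $\|u\|\le1$ and
\begin{equation}\label{eq:A}
u(y)\ge1-2\eta-\alpha_\zeta w(\ell(y))
\end{equation}
for all $\zeta\in\mathcal E$ and all $y\in\mathcal Y_{q_\zeta}$ of level at least $2T$. Apart from $\|u\|\le1$, this description has at most $2|\mathcal W|+2|\mathcal E|\le n$ linear inequalities. So $\mathcal A$ has size at most $2^{m-1}+n$.

We first claim that for every $x$ the set $\mathcal A$ contains the point
\begin{equation*}
\alpha^x_\zeta=e^{-\beta\xi_\zeta(x)}+\beta^2,\qquad\zeta\in\mathcal E.
\end{equation*}
Take $u=Q_xz^*$. Then $u\ge0$ and $\|u\|\le1$. Since $z^*\ge1-w$ on $\mathcal Y_{q_0}$, Lemma~\ref{lem:run}, applied to $z^*$ with $\epsilon=0$ and $\alpha_{q_0}=1$, gives~\eqref{eq:A}.

We next claim that every $\alpha\in\mathcal A$ and every list $I$ satisfy
\begin{equation}\label{eq:valid}
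\sum_\zeta\pi_I(\zeta)\alpha_\zeta\ge1-\beta^2.
\end{equation}
Suppose not, and let $u$ be as in the definition of $\mathcal A$. At each $y$ with $z(y)>0$, Lemma~\ref{lem:run} with $\epsilon=2\eta$, together with~\eqref{eq:support}, gives
\begin{equation*}
(Q_Iu)(y)\ge1-4\eta-w(\ell(y))\ge(1-8T\eta)z(y).
\end{equation*}
At all other vertices $Q_Iu\ge0=z$. By~\eqref{eq:least} we get $1-8T\eta\le\|Q_Iu\|\le\lambda$, a contradiction.

Now define the affine functions
\begin{equation*}
\Lambda_I(\alpha)=\sum_\zeta\pi_I(\zeta)\alpha_\zeta-\cosh\beta-\beta^2+\frac\gamma2\sinh\beta.
\end{equation*}
By~\eqref{eq:valid}, on $\mathcal A$ they are at least $\gamma\beta/2-3\beta^2$, which is positive. Since $e^{-\beta\xi}=\cosh\beta-\xi\sinh\beta$ for $\xi=\pm1$, it follows from~\eqref{eq:mu} that
\begin{align*}
\Lambda_I(\alpha^x)&=\Big(\frac\gamma2-\mu(I,x)\Big)\sinh\beta\\
&=2\gamma\sinh\beta\,\Big(\Big(\sum_{p=1}^m x_{i_p}\Big)^2-\frac14\Big).
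\end{align*}
Restrict to lists of distinct indices. Lemma~\ref{lem:factor} and Corollary~\ref{cor:rank} give $2^m\le2^{m-1}+n+1$. This is false for large $m$, because $n$ is bounded by a fixed power of $m$.
\end{proof}

\textit{Proof of Theorem~\ref{thm:main}:}
Use the graphs built from the test above. Part (i) is Proposition~\ref{prop:fast}. For part (ii), choose $c>0$ so that $n^c\le m/5$ for all large $m$. Suppose that $\nu(P)<1-2^{-n^c}$ for all products of length $t$, and define $\lambda>0$ by $\lambda^t=1-2^{-n^c}$. The seminorm~\eqref{eq:look} has size at most $12^{m/5}\le2^{m-1}$ and contraction factors at most $\lambda$. Proposition~\ref{prop:small} gives $\lambda\ge1-8T\eta\ge1-2^{-m}$. Hence $\lambda^t\ge1-m2^{-m}>1-2^{-n^c}$, a contradiction.

Finally, let $|\cdot|$ be a submultiplicative consensus seminorm. Fix a nonzero $v\in\R^n$ with $v'\one=0$ and put $\nu(x)=|xv'|$, where the prime denotes transposition. This is a vector consensus seminorm. Its unit ball is a linear preimage of that of $|\cdot|$, so its size is no larger. Submultiplicativity gives $\nu(P)\le|P|$, and the claim follows from the vector case.
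\hspace*{\fill}~\QED

\section{Limitations of other certificates}

Theorem~\ref{thm:main} does not cover nonconvex Lyapunov functions, or seminorms computed by means other than semidefinite programming. For these the construction gives a conditional answer. Define the worst-case rate of a finite set of stochastic matrices by
\begin{equation*}
\sigma\dfb\lim_{t\to\infty}\ \max_{P\text{ of length }t}\coe(P)^{1/t}.
\end{equation*}
This is the joint spectral semiradius of~\cite{OM}. For flocking matrices of connected undirected graphs it is always less than one.

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ for which it is NP-hard, given six connected undirected graphs on $n$ vertices, to distinguish the following two cases.
\begin{enumerate}
\item[(i)] Every product $P$ of $n$ of their flocking matrices satisfies $\coe(P)\le\frac12$.
\item[(ii)] Their flocking matrices have $\sigma\ge1-2^{-n^c}$.
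\end{enumerate}
\end{theorem}
\begin{proof}
It is NP-complete to decide whether a graph with $k$ vertices and $M$ edges has a cut with at least $r$ edges, where $1\le r\le M$~\cite{GJS}. Given an instance, define a test which reads $x\in\{\pm1\}^k$ followed by two ignored bits. Each edge $\{i,j\}$ has two tickets with output $-x_ix_j$. There are also $2M+2$ tickets with output $1$ and $4r$ tickets with output $-1$. If $x$ cuts $C$ edges, then the outputs sum to $4(C-r)+2$. The memory holds a ticket and a sign, so we may take $\kappa=O(k+M)$. The six graphs of Section~\ref{sec:construction} can then be built in polynomial time.

If there is no cut with at least $r$ edges, then the test is losing, and (i) holds by Proposition~\ref{prop:fast}. Otherwise some balanced block $s$ has $\mu(s)\ge1/\kappa$, so that
\begin{equation*}
\E e^{-\beta\xi}+\beta^2=\cosh\beta-\mu(s)\sinh\beta+\beta^2\le1.
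\end{equation*}
Lemma~\ref{lem:run} and~\eqref{eq:support} give $Q_sz\ge(1-4T\eta)z$. Let $P$ be the corresponding product of flocking matrices. The disagreement of $\tilde u$ is $2\|u\|_\infty$, so~\eqref{eq:odd} and the nonnegativity of $Q_s$ imply $\coe(P^j)\ge(1-4T\eta)^j$ for all $j$. Hence $\sigma\ge1-4T\eta$. Since $n$ is bounded by a fixed power of $\kappa$, case (ii) holds for a suitable $c$.
\end{proof}

Consider any sound method of bounding $\sigma$ by certificates of polynomial length which can be checked in polynomial time. If it proved $\sigma<1-2^{-n^c}$ in every instance of case (i), it would provide short proofs that a graph has no large cut. This is impossible unless $\mathrm{NP}=\mathrm{coNP}$.

\section{CONCLUSIONS}

We showed that seminorms of small semidefinite size can miss the convergence time of a consensus process by a factor exponential in a power of $n$. This happens for equal-neighbor averaging on six connected undirected graphs, even when the seminorm is tailored to the graphs. Unless $\mathrm{NP}=\mathrm{coNP}$, seminorm-like functions with short, efficiently checkable certificates have the same defect. Guarantees on the accuracy of such methods must therefore rely on further structure, such as the unchanging degrees assumed in~\cite{OT13}.

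The results are asymptotic, and the constant $c$ obtained here is very small. We do not know its best value, or whether two graphs suffice. It also remains open whether the unconditional bound extends to nonconvex sum-of-squares or path-complete Lyapunov functions.

\end{document}
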